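\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FL}{\mathcal{F}^{1,1}_L}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Slowest convergence of the averaged Heavy-ball method\\ for convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghadimi, Feyzmahdavian and Johansson bounded the error of the Ces\`aro average of $T$ Heavy-ball iterates by $\mathcal{O}(1/T)$, for convex functions that have an $L$-Lipschitz gradient and a minimizer. We determine how closely a single function can follow this bound. Fix a momentum $\beta\in[0,1)$ and a step-size $0<\alpha<2(1-\beta)(1+\beta)^2/L$, a range that contains theirs, and let $\varphi\ge0$ be nonincreasing. There is a problem whose error is at least $\varphi(T)^2/T$ for all large $T$ if and only if $\sum\varphi(T)/T<\infty$ on the real line, $\sum\varphi(T)/(T\log T)<\infty$ in any finite dimension $d\ge2$, and $\sum\varphi(T)^2/(T\log T)<\infty$ in an infinite-dimensional Hilbert space. For the necessity of the first two conditions, we prove that the iterates have finite length in finite dimension, with no further assumption on the objective. The same results hold for Nesterov's method with step-size $1/L$ and constant momentum in $[0,1)$.
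\end{abstract}

\section{Introduction}
\label{sec:intro}

Polyak's Heavy-ball method~\cite{Pol:64} adds a multiple of the previous displacement to each gradient step. Ghadimi, Feyzmahdavian and Johansson~\cite{GFJ:15} gave a global analysis of it for convex functions with $L$-Lipschitz gradient. For momentum $\beta\in[0,1)$ and step-size $0<\alpha<2(1-\beta)/L$, they showed that the error $\eps_T$ of the Ces\`aro average after $T$ iterations is $\mathcal{O}(1/T)$. They obtained the same rate for Nesterov's method with constant momentum. An experiment on a Huber function led them to suggest that $1/T$ describes the averages well.

There are two ways to ask whether such a bound is accurate. In the first, the function is chosen after the horizon $T$. This is the setting of performance estimation~\cite{DrT:14}, of the results of Luner and Grimmer on averaged gradient descent~\cite{LuG:24}, and of the lower bound of Ma and Zhang for Heavy-ball schedules~\cite{MaZ:26}. In the second, one function is fixed and $T$ grows, as in an actual run of the algorithm. Under strong convexity, the long-run behavior of the Heavy-ball method has recently been described in great detail~\cite{GTD:25,PVT:26,Her:26}. Much less is known without strong convexity.

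On a fixed convex function, the last iterate of gradient descent has error $o(1/T)$~\cite{LeW:19}, and so does a Heavy-ball method with time-varying parameters~\cite{SGD:21}. The closest work to ours is that of Siegel and Wojtowytsch~\cite{SiW:23}, who characterized the decay of the error along the gradient flow. In Hilbert space the error can dominate any decreasing integrable function. In finite dimension it cannot stay above a positive multiple of $1/(t\log^2t)$, and all finite dimensions behave like the real line. These results concern the current point of the trajectory. They do not pass to its average through Jensen's inequality, which gives nothing better than $1/T$ however fast the iterates converge.

The finite-dimensional result of~\cite{SiW:23} also depends on a property of gradient trajectories: they are self-contracted, and therefore have finite length~\cite{MaP:91,DDDL:15,GBR:21}. Momentum destroys self-contractedness. Length bounds for momentum methods are available under linear convergence~\cite{GBR:21} and for semialgebraic objectives~\cite{JLL:23}, but we know of none for the Heavy-ball method on general smooth convex functions. For the flow with vanishing friction, Ryu~\cite{Ryu:26} has shown that the length can be infinite.

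Here we find the slowest decay that the Ces\`aro averages can sustain on one function. Let $\varphi\ge0$ be nonincreasing. For each parameter choice in a range that contains those of the two Ces\`aro bounds in~\cite{GFJ:15}, some problem has $\eps_T\ge\varphi(T)^2/T$ for all large $T$ exactly when the following condition holds.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Dimension & Condition & Borderline rate\\
\hline
$d=1$ & $\sum_T\varphi(T)/T<\infty$ & $1/\bigl(T(\log T)^2\bigr)$\\
$2\le d<\infty$ & $\sum_T\varphi(T)/(T\log T)<\infty$ & $1/\bigl(T(\log\log T)^2\bigr)$\\
$d=\infty$ & $\sum_T\varphi(T)^2/(T\log T)<\infty$ & $1/(T\log\log T)$\\
\hline
\end{tabular}
\end{center}
In each row the borderline rate cannot be sustained, but it can once the exponent of its logarithmic factor is increased by any amount. Averaging thus brings in a doubly logarithmic scale, and it separates the line from the plane. To our knowledge, both effects are new even for gradient descent. For $d\ge2$ we also characterize the possible lower bounds without assuming monotonicity. The finite-dimensional conditions rest on a result of separate interest: the Heavy-ball iterates have finite length on every smooth convex function on $\R^d$ that has a minimizer.

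Section~\ref{sec:back} describes the methods and the parameter range, and Section~\ref{sec:length} proves the length bound. The Ces\`aro averages are studied in Section~\ref{sec:plane} for $d\ge2$ and in Section~\ref{sec:line} for $d=1$. Section~\ref{sec:conclusion} lists the questions that remain.

\subsection{Notation}

Throughout, $H\ne\{0\}$ is a real Hilbert space of dimension $d\le\infty$, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ stand for positive constants that depend only on $L$ and the parameters of the method, and may change from line to line. Constants written $C_d$ may also depend on a finite dimension $d$.

\section{Background}
\label{sec:back}

The problem is to minimize a function from the following class.

\begin{definition}
A function $f:H\to\R$ is in $\FL(H)$ if it is convex and differentiable, its gradient is $L$-Lipschitz, and it has a minimizer $x^\star$.
\end{definition}

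We normalize $f(x^\star)=0$ and write $R=\|x_0-x^\star\|$, where $x_0$ is the starting point. By~\cite[Theorem~2.1.5]{Nes:04}, whose proof applies in any Hilbert space,
\begin{equation}\label{eq:smooth}
\frac{1}{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2 .
\end{equation}
In particular $\|\nabla f(y)\|^2\le2Lf(y)$, so Young's inequality gives
\begin{equation}\label{eq:shift}
f(x)\le2f(y)+L\|x-y\|^2,\qquad x,y\in H.
\end{equation}

We treat the two constant-parameter methods of~\cite{GFJ:15} together. Starting from $y_0=x_0$ and $v_0=0$, let
\begin{equation}\label{eq:method}
x_k=y_k+\gamma v_k,\qquad v_{k+1}=\beta v_k-\alpha\nabla f(x_k),\qquad y_{k+1}=y_k+v_{k+1}.
\end{equation}
For $\gamma=0$ this is the Heavy-ball method $x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1})$ with $x_{-1}=x_0$. For $\gamma=\beta$ and $\alpha=1/L$ it is Nesterov's method with constant momentum.

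\begin{definition}
The parameters of~\eqref{eq:method} are \emph{admissible} if $\alpha>0$, $0\le\gamma\le\beta<1$, and
\[
\Pi(\zeta):=2\alpha L\operatorname{Re}\bigl[(\zeta-\beta)(1+\gamma-\gamma\zeta)\bigr]+|\zeta-1|^2|\zeta-\beta|^2>0
\]
for all complex $\zeta$ with $|\zeta|=1$.
\end{definition}

This is a classical type of stability test, that of Zames and Falb with a one-step multiplier~\cite{ZaF:68,LRP:16}. To evaluate it, put $t=|\zeta-1|^2\in[0,4]$. Then $\operatorname{Re}\zeta=1-t/2$ and $|\zeta-\beta|^2=(1-\beta)^2+\beta t\ge(1+\beta)^2t/4$. For $\gamma=0$ we get
\[
\Pi\ge2\alpha L(1-\beta)-\alpha Lt+\frac{(1+\beta)^2t^2}{4}\ge2\alpha L(1-\beta)-\frac{\alpha^2L^2}{(1+\beta)^2}.
\]
So the Heavy-ball method is admissible whenever
\[
\beta\in[0,1),\qquad 0<\alpha<\frac{2(1-\beta)(1+\beta)^2}{L}.
\]
That convergence persists beyond the range of~\cite{GFJ:15} is known from computer-aided Lyapunov analysis~\cite{UBTG:25}. For Nesterov's method, expanding $\Pi$ gives $\Pi=2(1-\beta)+\beta t$, so every $\beta\in[0,1)$ is admissible.

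\emph{From now on, $L$ and an admissible triple $(\alpha,\beta,\gamma)$ are fixed.} The quantities of interest are
\[
\overline x_T=\frac1{T+1}\sum_{k=0}^Tx_k,\qquad\eps_T=f(\overline x_T)-f(x^\star).
\]

\begin{definition}
A nonnegative sequence $\{r_T\}_{T\ge4}$ is \emph{sustainable in $H$} if there are $f\in\FL(H)$ and $x_0\in H$ such that $\eps_T\ge r_T$ for all sufficiently large $T$.
\end{definition}

Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $x_0$ by $\lambda x_0$ preserves the class and multiplies every $\eps_T$ by $\lambda^2$. Positive constant factors therefore do not affect sustainability.

We use two further published results. The Fej\'er--Riesz theorem~\cite[Section~1.2]{Sze:75} states that a nonnegative real cosine polynomial in $\theta$ equals $|p(e^{i\theta})|^2$ for a real polynomial $p$ of the same degree. Next, a sequence $\{\xi_i\}$ in $\R^d$ is called \emph{self-contracted} if $\|\xi_{i+1}-\xi_m\|\le\|\xi_i-\xi_m\|$ whenever $i<m$. The theorem of Daniilidis, David, Durand-Cartagena and Lemenant~\cite{DDDL:15}, which allows discontinuous and hence piecewise constant curves, states that every bounded self-contracted sequence satisfies
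\begin{equation}\label{eq:DDDL}
\sum_i\|\xi_{i+1}-\xi_i\|\le C_d\operatorname{diam}\{\xi_i\}.
\end{equation}

\section{Path-length analysis of Heavy-ball algorithm for the class $\FL$}
\label{sec:length}

Let $f\in\FL(H)$, and put
\[
g_k=\nabla f(x_k),\qquad h=\frac{\alpha}{1-\beta},\qquad z_k=y_k+\frac{\beta}{1-\beta}v_k,\qquad s_k=\bigl(\|v_k\|^2+\|v_{k+1}\|^2\bigr)^{1/2}.
\]
The shifted sequence $z_k$ comes from~\cite{GFJ:15}, and $s_k$ measures the speed. The iteration gives
\begin{equation}\label{eq:identities}
g_k=\frac{\beta v_k-v_{k+1}}{\alpha},\qquad x_{k+1}-x_k=(1+\gamma)v_{k+1}-\gamma v_k,\qquad z_{k+1}=z_k-hg_k .
\end{equation}
Since $\nabla f$ is Lipschitz, it follows that
\begin{equation}\label{eq:local}
\|g_k\|+\|x_{k+1}-x_k\|+\|z_k-x_k\|+s_{k+1}\le Cs_k,\qquad s_0\le CR.
\end{equation}
We begin by constructing an energy. The only constant whose value matters is $h$, which appears in both (c) and (d).

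\begin{lem}\label{lem:energy}
There are $E_k\in\R$ and $w_k\in H$ such that, with $e_k=E_k-E_{k+1}$, the following hold for all $k\ge0$:
\begin{enumerate}[(a)]
\item $cs_k^2\le e_k\le Cs_k^2$ and $|E_k-f(x_k)|\le Cs_k^2$;
\item $E_k\ge f(x_k-g_k/L)\ge0$;
\item $\|w_k-x_k\|\le Cs_k$ and $\|w_{k+1}-w_k\|^2\le he_k$;
\item $\|z_{k+1}-u\|^2\le\|z_k-u\|^2-2h\bigl(E_k-f(u)\bigr)+Ce_k$ for every $u\in H$.
\end{enumerate}
\end{lem}

\begin{proof}
We identify a real symmetric matrix $W=(W_{ij})_{i,j=0}^2$ with the form $W(u_0,u_1,u_2)=\sum W_{ij}\langle u_i,u_j\rangle$. By~\eqref{eq:smooth},
\[
f(x_k)-f(x_{k+1})\ge-\langle g_{k+1},x_{k+1}-x_k\rangle+\frac1{2L}\|g_{k+1}-g_k\|^2=:W(v_k,v_{k+1},v_{k+2}),
\]
where $W$ is obtained by substituting the first two identities of~\eqref{eq:identities}. On the unit circle, $\sum W_{ij}\zeta^{i-j}=\Pi(\zeta)/(2L\alpha^2)$. By admissibility this is at least $3\delta$ for some $\delta>0$. By the Fej\'er--Riesz theorem it equals $3\delta+|p_0+p_1\zeta+p_2\zeta^2|^2$ for some $p\in\R^3$.

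Let $P=\delta I+pp^\top$ and $D=W-P$. Each diagonal of $D$ sums to zero:
\[
D_{02}=0,\qquad D_{01}+D_{12}=0,\qquad D_{00}+D_{11}+D_{22}=0.
\]
Hence the form $Q(u_0,u_1)=-D_{00}\|u_0\|^2-2D_{01}\langle u_0,u_1\rangle+D_{22}\|u_1\|^2$ satisfies
\begin{equation}\label{eq:storage}
W(u_0,u_1,u_2)=P(u_0,u_1,u_2)+Q(u_1,u_2)-Q(u_0,u_1)
\end{equation}
for all $u_0,u_1,u_2\in H$. Define $E_k=f(x_k)+Q(v_k,v_{k+1})$. Then
\[
e_k\ge P(v_k,v_{k+1},v_{k+2})\ge\delta s_k^2 .
\]
The rest of (a) follows from~\eqref{eq:local} and $f(x_k)-f(x_{k+1})\le\|g_k\|\,\|x_{k+1}-x_k\|$.

For (b), sum~\eqref{eq:storage} over the consecutive triples of the sequence $v_k,v_{k+1},\beta v_{k+1},\beta^2v_{k+1},\dots$, which tends to zero. The value of $W$ is $\|g_k\|^2/(2L)$ on the first triple and zero on all others. Thus $\|g_k\|^2/(2L)\ge-Q(v_k,v_{k+1})$, and
\[
E_k\ge f(x_k)-\frac{\|g_k\|^2}{2L}\ge f(x_k-g_k/L).
\]

For (c), let $\mathbf 1=(1,1,1)^\top$ and note that $\mathbf 1^\top P\mathbf 1=\Pi(1)/(2L\alpha^2)=1/h$. The entries of $\mu=hP\mathbf 1$ sum to one. By the Cauchy--Schwarz inequality for $P$, the matrix $hP-\mu\mu^\top$ is positive semidefinite. The sequence $w_k=y_k-\mu_0v_k+\mu_2v_{k+1}$ therefore satisfies
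\[
\|w_{k+1}-w_k\|^2=\|\mu_0v_k+\mu_1v_{k+1}+\mu_2v_{k+2}\|^2\le hP(v_k,v_{k+1},v_{k+2})\le he_k ,
\]
and clearly $\|w_k-x_k\|\le Cs_k$.

Finally,
\[
\|z_{k+1}-u\|^2=\|z_k-u\|^2-2h\langle g_k,x_k-u\rangle-2h\langle g_k,z_k-x_k\rangle+h^2\|g_k\|^2 .
\]
Convexity gives $\langle g_k,x_k-u\rangle\ge f(x_k)-f(u)$, and (d) follows from~\eqref{eq:local} and (a).
\end{proof}

The energy is nonincreasing and $e_k\le E_k$, so $f(x_k)+s_k^2\le CE_k$. Let $x^\circ$ be any minimizer. Sum (d) from $k=N$ onwards with $u=x^\circ$, and use $\sum_{k\ge N}e_k\le E_N\le C(\|x_N-x^\circ\|^2+s_N^2)$. This gives
\begin{equation}\label{eq:tail}
\sup_{k\ge N}\|x_k-x^\circ\|^2+\sum_{k\ge N}E_k\le C\bigl(\|x_N-x^\circ\|^2+s_N^2\bigr).
\end{equation}
In particular $E_k\to0$, all of $x_k,y_k,z_k$ stay within distance $CR$ of $x^\star$, and
\begin{equation}\label{eq:sumE}
\sum_{k\ge0}(k+1)e_k=\sum_{k\ge0}E_k\le CR^2 .
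\end{equation}

Along a convex gradient flow the speed never increases. With momentum it can, but the next lemma limits the increase to a fixed factor over any length of time.

\begin{lem}\label{lem:speed}
For all $0\le k\le m$ we have $s_m\le Cs_k$.
\end{lem}

\begin{proof}
Fix $m$ and let $u=x_{m+1}-g_{m+1}/L$. By Lemma~\ref{lem:energy} and~\eqref{eq:local}, $f(u)\le E_{m+1}$ and $\|u-w_{m+1}\|\le Cs_m$. For $0\le t\le m$ write $k=m-t$ and
\[
F_t=\sum_{j=k}^me_j=E_k-E_{m+1},\qquad G_t=\sum_{i=0}^tF_i .
\]
By Lemma~\ref{lem:energy}(c), both $\|z_k-u\|$ and $\|x_k-u\|$ are at most
\[
C\sqrt{e_k}+\sum_{j=k}^m\sqrt{he_j}+C\sqrt{e_m}.
\]
In this combination of $\sqrt{e_k},\dots,\sqrt{e_m}$, the squares of the coefficients sum to at most $ht+C$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
\max\bigl\{\|z_k-u\|^2,\|x_k-u\|^2\bigr\}\le(ht+C)F_t .
\end{equation}
Summing Lemma~\ref{lem:energy}(d) over the indices $k,\dots,m$ gives $2hG_t\le\|z_k-u\|^2+CF_t$. Hence there is $K\ge3$, depending only on $L$ and the parameters, such that
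\[
2G_t\le(t+K)F_t,\qquad0\le t\le m.
\]
For $t\ge1$, substituting $F_t=G_t-G_{t-1}$ turns this into $(t+K)G_{t-1}\le(t+K-2)G_t$. So $G_t/\bigl((t+K)(t+K-1)\bigr)$ is nondecreasing in $t$. Since $G_0=e_m$,
\begin{equation}\label{eq:Flower}
F_t\ge\frac{2G_t}{t+K}\ge\frac{2(t+K-1)}{K(K-1)}\,e_m\ge c(t+1)e_m .
\end{equation}

In the other direction, convexity, \eqref{eq:CS} and $e_k\le F_t$ give
\[
F_t\le f(x_k)-f(u)+Ce_k\le\|g_k\|\,\|x_k-u\|+Ce_k\le C\sqrt{(t+1)e_kF_t}.
\]
Thus $F_t\le C(t+1)e_k$. Comparing with~\eqref{eq:Flower} gives $e_m\le Ce_k$, which is the claim by Lemma~\ref{lem:energy}(a).
\end{proof}

We may now work with the nonincreasing sequence $\sigma_k=\sup_{j\ge k}s_j$, because
\begin{equation}\label{eq:sigma}
c\sigma_k^2\le e_k\le C\sigma_k^2 .
\end{equation}
To bound the length, we sample $z_k$ at a fixed stride and append a multiple of $\sigma_k$ as an extra coordinate. The resulting sequence turns out to be self-contracted.

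\begin{theorem}\label{thm:length}
Let the parameters be admissible and $f\in\FL(H)$. Then $\sigma_k\le CR/(k+1)$. If $d<\infty$, then also
\[
\sum_{k\ge0}\|x_{k+1}-x_k\|\le C\sum_{k\ge0}\sigma_k\le C_dR .
\]
\end{theorem}

\begin{proof}
The first claim follows from $\sigma_k^2\sum_{j\le k}(j+1)\le C\sum_{j\le k}(j+1)e_j$ and~\eqref{eq:sumE}.

Let $k\le j<l\le m$. By~\eqref{eq:smooth} and~\eqref{eq:local}, $f(z_m)\le E_m+C\sigma_m^2\le E_l+C\sigma_j^2$. So Lemma~\ref{lem:energy}(d) and~\eqref{eq:sigma} give
\[
\|z_{j+1}-z_m\|^2-\|z_j-z_m\|^2\le C_1\sigma_j^2-c_1\sum_{i=j}^{l-1}\sigma_i^2
\]
for suitable constants $c_1,C_1>0$. Summing over $j$,
\begin{align*}
\|z_l-z_m\|^2-\|z_k-z_m\|^2&\le\sum_{t=1}^{l-k}(C_1-c_1t)\,\sigma_{k+t-1}^2\\
&\le\sigma_k^2\sum_{t\ge1}\Bigl(C_1-\frac{c_1t}{2}\Bigr)_+-\frac{c_1}{2}\,\sigma_l^2\sum_{t=1}^{l-k}t .
\end{align*}
Hence there are constants $c_2>0$ and $C_2\ge1$ such that
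\begin{equation}\label{eq:almost}
\|z_l-z_m\|^2+c_2(l-k)^2\sigma_l^2\le\|z_k-z_m\|^2+C_2\sigma_k^2,\qquad k\le l\le m .
\end{equation}

Fix an integer $N$ with $c_2N^2/4\ge C_2+1$, and define
\[
\xi_i=\bigl(z_{iN},\,2\sqrt{C_2}\,\sigma_{iN}\bigr)\in H\times\R .
\]
Take $i<i'$, and put $k=iN$, $l=k+N$ and $m=i'N$. Since $\sigma_k\ge\sigma_l\ge\sigma_m$, we have $(\sigma_k-\sigma_m)^2-(\sigma_l-\sigma_m)^2\ge(\sigma_k-\sigma_l)^2$. With~\eqref{eq:almost} this gives
\[
\|\xi_i-\xi_{i'}\|^2-\|\xi_{i+1}-\xi_{i'}\|^2\ge c_2N^2\sigma_l^2+4C_2(\sigma_k-\sigma_l)^2-C_2\sigma_k^2\ge\sigma_k^2 .
\]
The last step uses $c_2N^2\ge4C_2$ and $\sigma_l^2+(\sigma_k-\sigma_l)^2\ge\sigma_k^2/2$. Thus $\{\xi_i\}$ is self-contracted, and the choice $i'=i+1$ shows that $\sigma_{iN}\le\|\xi_{i+1}-\xi_i\|$. The diameter of $\{\xi_i\}$ is at most $CR$. If $d<\infty$, applying~\eqref{eq:DDDL} in $\R^{d+1}$ gives
\[
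\sum_k\sigma_k\le N\sum_i\sigma_{iN}\le C_dR .
\]
The bound on the length follows from~\eqref{eq:local}.
\end{proof}

We record a consequence for later use. By~\eqref{eq:sigma}, $E_{2^i}\le C\sum_{l\ge i}2^l\sigma_{2^l}^2$. So, for $d<\infty$,
\begin{equation}\label{eq:dyadic}
\sum_{i\ge0}\bigl(2^iE_{2^i}\bigr)^{1/2}\le C\sum_{i\ge0}\sum_{l\ge i}2^{(i+l)/2}\sigma_{2^l}\le C\sum_{l\ge0}2^l\sigma_{2^l}\le C_dR .
\end{equation}

\section{Analysis of the Ces\`aro averages in dimension two and higher}
\label{sec:plane}

Two lemmas prepare the main result. The first shows that the iterates produced well before time $\sqrt T$ have little effect on $\eps_T$.

\begin{lem}\label{lem:split}
For $f\in\FL(H)$ and integers $1\le N\le T$,
\[
T\eps_T\le2\sum_{k=N}^Tf(x_k)+\frac{CR^2N^2}{T}.
\]
\end{lem}

\begin{proof}
Let $\tilde x=\bigl(Nx^\star+\sum_{k=N}^Tx_k\bigr)/(T+1)$. By convexity, $(T+1)f(\tilde x)\le\sum_{k=N}^Tf(x_k)$. The iterates stay within $CR$ of $x^\star$, so $\|\overline x_T-\tilde x\|\le CRN/T$. Now apply~\eqref{eq:shift}.
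\end{proof}

The second lemma builds a function on the line whose gradients along the iterates form a sum of plateaus. Prescribing the speed in this way follows the gradient flow examples of~\cite[Lemma~2.7 and Example~2.9]{SiW:23}. A single plateau plays the role of the Huber function in~\cite{DrT:14,GFJ:15}.

\begin{lem}\label{lem:realize}
Let $\rho=\max\{1-\alpha L,(1+\beta)/2\}$. Let $\{n_j\}_{j\in J}$ be positive integers, and let $\{a_j\}_{j\in J}$ be nonnegative numbers with $0<\sum_ja_j<\infty$. Define
\begin{equation}\label{eq:plateaus}
g_k=\sum_{j\in J}\frac{a_j}{n_j}\,\rho^{(k-n_j)_+},\qquad k\ge0 .
\end{equation}
There are $f\in\FL(\R)$, with unique minimizer $0$, and $0<x_0\le C\sum_ja_j$ such that the iterates~\eqref{eq:method} decrease to $0$ and satisfy
\begin{equation}\label{eq:steps}
f'(x_k)=g_k,\qquad\alpha g_k\le x_k-x_{k+1}\le Cg_k .
\end{equation}
\end{lem}

\begin{proof}
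We have $\beta<\rho<1$, $0<\rho g_k\le g_{k+1}\le g_k$ and $\sum_kg_k\le C\sum_ja_j$. Let $u_0=0$ and $u_{k+1}=\beta u_k+\alpha g_k$. Since $g_i\le\rho^{i-k}g_k$ for $i<k$, we get $0\le u_k\le\alpha g_k/(\rho-\beta)$. The numbers
\[
\delta_k=(1+\gamma)u_{k+1}-\gamma u_k=(1+\gamma)\alpha g_k+\bigl(\beta-\gamma(1-\beta)\bigr)u_k
\]
therefore satisfy $\alpha g_k\le\delta_k\le Cg_k$, because $0\le\gamma\le\beta$. Put $x_k=\sum_{i\ge k}\delta_i$.

Define $f'$ by linear interpolation of the values $f'(x_k)=g_k$ on $(0,x_0]$, by $f'(x)=g_0$ for $x>x_0$, and by $f'(x)=Lx$ for $x\le0$. We have $g_k\to0$ and
\[
0\le g_k-g_{k+1}\le(1-\rho)g_k\le\alpha Lg_k\le L(x_k-x_{k+1}).
\]
So $f'$ is nondecreasing and $L$-Lipschitz, and it vanishes only at $0$. Let $f$ be its primitive with $f(0)=0$. By~\eqref{eq:identities} and induction, the method started at $x_0$ has velocities $v_k=-u_k$ and iterates $x_k$.
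\end{proof}

In these examples $\overline x_T\ge x_T>0$, and $\eps_T$ is nonincreasing in $T$.

The natural time windows for the averages are those over which $T$ is squared. For $j\ge0$ let
\[
T_j=4^{2^j},\qquad I_j=\{T\in\mathbb N:\ T_j\le T<T_{j+1}\}.
\]

\begin{theorem}\label{thm:plane}
Let the parameters be admissible.
\begin{enumerate}[(i)]
\item For $f\in\FL(H)$, the numbers $A_j=\max_{T\in I_j}\sqrt{T\eps_T}$ satisfy $\sum_jA_j^2\le CR^2$. If $d<\infty$, they also satisfy $\sum_jA_j\le C_dR$.
\item Let $\{r_T\}_{T\ge4}$ be any nonnegative sequence, and put $a_j=\max_{T\in I_j}\sqrt{Tr_T}$. If $2\le d<\infty$, then $\{r_T\}$ is sustainable in $H$ if and only if $\sum_ja_j<\infty$. If $d=\infty$, it is sustainable in $H$ if and only if $\sum_ja_j^2<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $B_j=\bigl(\sum_{k\in I_j}f(x_k)\bigr)^{1/2}$. For $j\ge2$, Lemma~\ref{lem:split} with $N=T_{j-2}=T_j^{1/4}$ gives
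\[
A_j\le C\bigl(B_{j-2}+B_{j-1}+B_j\bigr)+\frac{CR}{T_{j-2}} .
\]
Also $A_0,A_1\le CR$, since the iterates are bounded. By~\eqref{eq:sumE}, $\sum_jB_j^2\le CR^2$. Each $I_j$ is a union of ranges $2^i\le k<2^{i+1}$, and on such a range $f(x_k)\le CE_{2^i}$. If $d<\infty$, then~\eqref{eq:dyadic} gives $\sum_jB_j\le C_dR$. This proves (i), and with it the necessity of the conditions in (ii).

\emph{One coordinate.} Suppose that the relevant condition in (ii) holds. After increasing the $a_j$, we may assume that $2^{-j}\le a_j\le\bar a$ for some $\bar a<\infty$. Let $b\in\{4,7\}$ and $n_j=b^{2^j}$. For a nonempty index set $J$ with $\sum_{j\in J}a_j<\infty$, let $f_{b,J}$ be the function given by Lemma~\ref{lem:realize}, with its starting point. We claim that
\begin{equation}\label{eq:window}
f_{b,J}(\overline x_T)\ge\frac{\alpha a_j^2}{4T}\qquad\text{if }j\in J,\quad j\ge j_0,\quad n_j\le T\le n_j^{10/7},
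\end{equation}
where $j_0$ depends only on $\bar a$, $L$ and the parameters.

Write $n=n_j$. For $k\le n$ we have $g_k\ge a_j/n$, so $x_k-x_n\ge\alpha(n-k)a_j/n$ by~\eqref{eq:steps}. For $n<k\le T$ we have $x_k\ge x_T$. Since $(n+1)/(T+1)\ge n/T$, averaging gives
\begin{equation}\label{eq:lag}
\overline x_T-x_n\ge\frac{\alpha a_jn}{2T}-(x_n-x_T).
\end{equation}
To bound the last term, split~\eqref{eq:plateaus} into the indices smaller than, equal to and larger than $j$. Earlier plateaus end by time $\sqrt n$, and later ones last at least until time $n^2$. Hence
\[
x_n-x_T\le C\sum_{k=n}^{T-1}g_k\le C\bar a\Bigl(\rho^{\,n-\sqrt n}+\frac1n+\frac{T}{n^2}\Bigr)\le C\bar a\,n^{-4/7}.
\]
The first term on the right of~\eqref{eq:lag} is at least $\alpha2^{-j-1}n^{-3/7}$, and $n_j^{1/7}/2^j\to\infty$. So $\overline x_T-x_n\ge\alpha a_jn/(4T)$ once $j\ge j_0$. Convexity gives $f_{b,J}(\overline x_T)\ge g_n(\overline x_T-x_n)$, and~\eqref{eq:window} follows.

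\emph{Combining coordinates.} Since $4^{10}>7^7$ and $7^{10}>16^7$, the two windows in~\eqref{eq:window} for $b=4$ and $b=7$ together cover $I_j$. On a sum of functions of separate coordinates, the method acts on each coordinate independently.

If $\sum_ja_j<\infty$, take $J=\{0,1,2,\dots\}$ and
\[
f(x)=f_{4,J}(x^{(1)})+f_{7,J}(x^{(2)}),\qquad x\in\R^2 .
\]
If $\sum_ja_j^2<\infty$, give each plateau its own coordinate and take
\[
f(x)=\sum_{j\ge0}\ \sum_{b\in\{4,7\}}f_{b,\{j\}}\bigl(x^{(b,j)}\bigr),\qquad x\in\ell^2 .
\]
This function is in $\FL(\ell^2)$, because each summand is in $\FL(\R)$ and vanishes at $0$ together with its derivative. The starting point is in $\ell^2$, because its coordinates are at most $Ca_j$.

In both cases~\eqref{eq:window} gives $\eps_T\ge\alpha a_j^2/(4T)\ge\alpha r_T/4$ for all $T\in I_j$ with $j\ge j_0$. Rescaling removes the factor $\alpha/4$. To obtain an example on $H$, compose $f$ with the orthogonal projection onto a subspace isometric to $\R^2$ or $\ell^2$.
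\end{proof}

Three consequences of Theorem~\ref{thm:plane} deserve mention. First, let $r_T=\varphi(T)^2/T$ with $\varphi\ge0$ nonincreasing. Then $a_j=\varphi(T_j)$, and $\sum_{T\in I_j}1/(T\log T)$ lies between two positive absolute constants. The conditions in (ii) thus become
\[
\sum_{T\ge4}\frac{\varphi(T)}{T\log T}<\infty\quad(2\le d<\infty),\qquad\sum_{T\ge4}\frac{\varphi(T)^2}{T\log T}<\infty\quad(d=\infty).
\]
For example, $1/\bigl(T(\log\log T)^p\bigr)$ is sustainable in the plane exactly when $p>2$, and in $\ell^2$ exactly when $p>1$.

Second, every problem has $T\eps_T\to0$ and $\liminf_TT(\log\log T)\eps_T=0$. Every finite-dimensional problem has
\[
\liminf_{T\to\infty}\,T(\log\log T)^2\eps_T=0 .
\]

Third, no rate can be attached to the limit $T\eps_T\to0$, even in the plane. Given a positive sequence $\psi(T)\to0$, choose an infinite set of times on which $\sum\sqrt{\psi(T)}<\infty$. Let $r_T=\psi(T)/T$ on this set and $r_T=0$ elsewhere. By (ii), some problem has $T\eps_T\ge\psi(T)$ infinitely often.

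\section{Analysis of the Ces\`aro averages on the real line}
\label{sec:line}

In the planar example, the error is large because the average lags behind the point $x_n$ at which a plateau ended. The next plateau eventually pulls the average past that point, and the second coordinate must then take over. The next result shows that no function of one variable can avoid such gaps.

\begin{theorem}\label{thm:line}
Let the parameters be admissible. Every $f\in\FL(\R)$ satisfies
\begin{equation}\label{eq:line}
\sum_{i\ge1}\ \min_{2^{4i}\le T\le2^{32i}}\sqrt{T\eps_T}\le CR .
\end{equation}
If $\varphi\ge0$ is nonincreasing, then $\{\varphi(T)^2/T\}$ is sustainable in $\R$ if and only if $\sum_{T\ge4}\varphi(T)/T<\infty$.
\end{theorem}

\begin{proof}
For $N\ge1$ define
\[
\lambda_N=\sup_{k\ge0}\ (k+1)\,\sigma_k\,\min\Bigl\{\frac{k+1}{N},\frac{N}{k+1}\Bigr\}^{1/4}.
\]
Grouping the indices by $2^l\le k+1<2^{l+1}$ shows that $\lambda_{2^i}\le C\sum_{l\ge0}2^l\sigma_{2^l-1}2^{-|l-i|/4}$. Hence $\sum_i\lambda_{2^i}\le C\sum_k\sigma_k\le CR$ by Theorem~\ref{thm:length}. To prove~\eqref{eq:line}, it is enough to find, for each integer $M\ge2$, a time $\tau\in[M^4,M^{32}]$ with
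\begin{equation}\label{eq:goal}
\tau\eps_\tau\le C\lambda_{M^4}^2+\frac{CR^2}{M^2},
\end{equation}
and then to take $M=2^i$. Put $N=M^4$ and $\lambda=\lambda_N$.

\emph{Case 1: $g_kg_{k+1}\le0$ for some $k\in[M,N^2]$.} Some minimizer $x^\circ$ lies between $x_k$ and $x_{k+1}$, so $|x_k-x^\circ|\le C\sigma_k$. By~\eqref{eq:tail} and Theorem~\ref{thm:length},
\[
\sum_{j\ge k}f(x_j)\le C\sigma_k^2\le\frac{CR^2}{k^2}.
\]
Lemma~\ref{lem:split}, applied at time $\tau=k^4$ with the sum starting at $k$, gives $\tau\eps_\tau\le CR^2/k^2$. This implies~\eqref{eq:goal}.

\emph{Case 2: $g_kg_{k+1}>0$ for all $k\in[M,N^2]$.} After a reflection we may assume that $g_k>0$ on this range. Then $x_k>x^\star$ and $z_{k+1}<z_k$ there. Define
\[
U=\sum_{k<N}|z_k-z_N|,\qquad V_T=\sum_{k=N}^T(z_N-z_k).
\]
By the definition of $\lambda$,
\begin{equation}\label{eq:envelope}
U\le C\sum_{k<N}(k+1)\sigma_k\le C\lambda N,\qquad\sigma_k\le\lambda N^{-1/4}(k+1)^{-3/4}\quad(k\ge N).
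\end{equation}
Let $T$ be the largest integer in $[N,N^2-1]$ with $V_T\le U$. It exists because $V_N=0$. We first show that
\begin{equation}\label{eq:EN}
E_N\le\frac{C\lambda^2}{T}.
\end{equation}

If $T\le4N$, this follows from $E_N\le C\sum_{k\ge N}\sigma_k^2\le C\lambda^2/N$. Otherwise let $m=\lceil T/2\rceil$, so that $m-N\ge T/4$. The monotonicity of $z_k$ and the bound $T\le N^2$ give
\[
0\le z_N-z_m\le\frac{2V_T}{T}\le\frac{C\lambda N}{T},\qquad\sigma_N\le\frac\lambda N\le\frac{\lambda N}{T}.
\]
By convexity and Lemma~\ref{lem:energy}(a),
\[
E_N-E_m\le|g_N|\,|x_N-x_m|+C\sigma_N^2\le C\sigma_N\,(z_N-z_m+\sigma_N)\le\frac{C\lambda^2}{T}.
\]
Inequality~\eqref{eq:almost} with $k=N$ and $l=m$ gives $\sigma_m\le C\lambda N/T^2$. Together with~\eqref{eq:envelope}, this yields
\[
E_m\le C\sigma_m^{1/2}\sum_{k\ge m}\sigma_k^{3/2}\le C\Bigl(\frac{\lambda N}{T^2}\Bigr)^{1/2}\lambda^{3/2}N^{-3/8}m^{-1/8}=\frac{C\lambda^2}{T}\Bigl(\frac Nm\Bigr)^{1/8}.
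\]
Adding the last two displays proves~\eqref{eq:EN}.

Now let $\tau=T+1$, and let $\overline z_\tau$ be the average of $z_0,\dots,z_\tau$. Then
\[
\overline z_\tau-z_N\le\frac{U-V_\tau}{\tau+1}.
\]
If $\tau<N^2$, the right-hand side is negative by the choice of $T$. If $\tau=N^2$, it is at most $C\lambda/N$. The difference $z_k-x_k$ is a fixed multiple of $v_k$, and $\sum_{k\le\tau}v_k=y_\tau-y_0$, so $|\overline z_\tau-\overline x_\tau|\le CR/\tau$. Also $|z_N-x_N|\le C\lambda/N$. These estimates bound $\overline x_\tau$ from above. For a lower bound, recall that $x_k>x^\star$ for $M\le k\le\tau$ and that $x_k\ge x^\star-CR$ for $k<M$. Altogether,
\[
x^\star-\frac{CRM}{\tau}\le\overline x_\tau\le x_N+\frac{C\lambda}{N}+\frac{CR}{\tau}.
\]
On the interval $[x^\star,x_N]$ we have $f\le f(x_N)\le CE_N$. So~\eqref{eq:shift} gives
\[
\tau\eps_\tau\le C\tau E_N+\frac{C\lambda^2\tau}{N^2}+\frac{CR^2M^2}{\tau}.
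\]
Since $M^4\le\tau\le\min\{2T,N^2\}$, the bound~\eqref{eq:EN} now implies~\eqref{eq:goal}. This establishes~\eqref{eq:line}.

\emph{Necessity.} If $\{\varphi(T)^2/T\}$ is sustainable, then~\eqref{eq:line} gives $\sum_i\varphi(2^{32i})<\infty$. For nonincreasing $\varphi$, this is equivalent to $\sum_T\varphi(T)/T<\infty$.

\emph{Sufficiency.} Assume that $\sum_T\varphi(T)/T<\infty$ and, to exclude a trivial case, that $\varphi(4)>0$. Apply Lemma~\ref{lem:realize} with $n_j=2^{j+2}$ and $a_j=\varphi(2^j)$ for $j\ge2$. If $2^j\le T<2^{j+1}$ and $n=n_j$, then convexity and~\eqref{eq:steps} give
\begin{equation}\label{eq:linelower}
\eps_T\ge f(x_T)\ge g_n(x_T-x_n)\ge\alpha(n-T)g_n^2\ge\frac{\alpha a_j^2}{2n}\ge\frac{\alpha\varphi(T)^2}{8T}.
\end{equation}
Rescaling removes the factor $\alpha/8$.
\end{proof}

It is instructive to compare the averages with the last iterate. Let $d<\infty$, and let $\varphi\ge0$ be nonincreasing. By~\eqref{eq:dyadic} and~\eqref{eq:linelower}, some problem has $f(x_T)-f(x^\star)\ge\varphi(T)^2/T$ for all large $T$ if and only if $\sum_T\varphi(T)/T<\infty$. The last iterate of~\eqref{eq:method} thus has, in every finite dimension, the threshold that~\cite{SiW:23} found for the gradient flow. The difference between the line and the plane is caused by averaging.

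\subsection{Bounds over a finite horizon}

Our estimates also show how well one problem can follow the curve $R^2/t$ up to a given time. For $T\ge4$ define
\[
\Gamma_H(T)=\sup\ \min_{4\le t\le T}\frac{t\,\eps_t}{\|x_0-x^\star\|^2},
\]
where the supremum is over $f\in\FL(H)$, minimizers $x^\star$ and starting points $x_0\ne x^\star$.

\begin{corollary}
For admissible parameters, as $T\to\infty$,
\[
\Gamma_H(T)=\begin{cases}
\Theta\bigl((\log T)^{-2}\bigr)&\text{if }d=1,\\
\Theta\bigl((\log\log T)^{-2}\bigr)&\text{if }2\le d<\infty,\\
\Theta\bigl((\log\log T)^{-1}\bigr)&\text{if }d=\infty.
\end{cases}
\]
The implied constants depend only on $L$, the parameters and $d$.
\end{corollary}

\begin{proof}
Let $\omega=\min_{4\le t\le T}\sqrt{t\eps_t}$. At least $\lfloor(\log_2T)/32\rfloor$ terms of~\eqref{eq:line} are no smaller than $\omega$. In Theorem~\ref{thm:plane}(i), $A_j\ge\omega$ for each of the $\Theta(\log\log T)$ indices with $T_j\le T$. This gives the three upper bounds.

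For the lower bound on the line, use~\eqref{eq:linelower} with $\varphi=1$ on $[4,T]$ and $\varphi=0$ afterwards. Then $\omega^2\ge\alpha/8$ and $R\le C\log T$.

For $d\ge2$, use the two constructions in the proof of Theorem~\ref{thm:plane}, restricted to $J=\{j:T_j\le T\}$ and with $a_j=\bar a=1$. Then $j_0$ depends only on $L$ and the parameters. For $T\ge T_{j_0}$, \eqref{eq:window} gives $t\eps_t\ge\alpha/4$ on $[T_{j_0},T]$. Since $\eps_t$ is nonincreasing in these examples, $\omega\ge c$. By Lemma~\ref{lem:realize}, $R\le C|J|$ in the plane and $R\le C|J|^{1/2}$ in $\ell^2$, where $|J|=\Theta(\log\log T)$.
\end{proof}

\section{CONCLUSIONS}
\label{sec:conclusion}

For admissible constant parameters, we have determined how far the $\mathcal{O}(1/T)$ bound on Ces\`aro averages can be improved on a fixed smooth convex problem with a minimizer. The error is always $o(1/T)$. The threshold for decay that can be sustained is $1/(T\log^2T)$ on the line, $1/(T(\log\log T)^2)$ in every higher finite dimension, and $1/(T\log\log T)$ in infinite dimension. The finite-dimensional thresholds come from the finite length of the iterates.

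Several questions remain open. On the line, our characterization covers only lower bounds $r_T$ for which $Tr_T$ is nonincreasing. We have not tried to optimize the dependence of the length bound on the dimension or the momentum. Finally, the analysis does not cover time-varying parameters, or convergent parameter choices that fail the admissibility test.

\end{document}
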